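# THE SCOPE OF THE POINTBASED CALMNESS FORMULA FOR CONSTRAINT SYSTEMS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng and Ng estimated the calmness modulus of an L-subsmooth multifunction by an upper limit of coderivative norms over nearby solutions. We determine when the norm at the reference point alone gives the modulus of all systems $g(x)\in\Lambda$. Here $g$ ranges over a log-convex Denjoy–Carleman class on an infinite-dimensional Banach space $X$, and the reference value is a boundary point of a closed convex set $\Lambda$. Suppose that $\Lambda$ has nonempty relative interior, or is a cone with vertex at that point, or that $X$ has an infinite-dimensional separable quotient. Then the pointbased formula holds if and only if the class is quasianalytic and $\Lambda$ is locally a closed affine subspace. The positive part needs neither surjectivity nor complemented subspaces. The negative part rests on two examples that exist on every infinite-dimensional Banach space. One is a polynomial inequality whose solution set has a trivial Clarke normal cone at a boundary point. The other is a scalar equation, in any prescribed nonquasianalytic class, that satisfies the basic constraint qualification at every solution and has no local error bound at the origin.

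**Key words.** calmness, error bound, Abadie condition, Clarke normal cone, quasianalytic mapping

**AMS subject classifications.** 90C31, 49J52, 26E10, 46B20

## 1. Introduction

Error bounds, exact penalties and multiplier rules for a constraint system usually rest on its calmness. Let $X,Y$ be real Banach spaces, let $g:X\to Y$ be smooth (continuously Fréchet differentiable), and let $\Lambda\subset Y$ be closed and convex. Consider
$$M(y):=\{x\in X:\ g(x)+y\in\Lambda\},\qquad S:=M(0). \tag{1.1}$$
After translations, the reference point is $0$ and $g(0)=0\in\Lambda$. Then $M$ is calm at $(0,0)$, or simply *calm*, when there are $c,\delta>0$ such that
$$d(x,S)\le c\,d(g(x),\Lambda)\quad\forall x\in B(0,\delta). \tag{1.2}$$
The calmness modulus $\eta(M)\in[0,\infty]$ is the infimum of these constants $c$. For $u\in S$ put
$$\tau(M,u):=\inf\{c>0:\ N_c(S,u)\cap B_{X^*}\subset c\,g'(u)^*(N(\Lambda,g(u))\cap B_{Y^*})\}, \tag{1.3}$$
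where $N_c$ is the Clarke normal cone. In the notation of Zheng and Ng [22], this is the inner norm $\|D_c^*M(0,u)|_{-N_c(S,u)}\|^-$. Their theory of L-subsmooth multifunctions gives
$$\eta(M)\le\limsup_{u\in S,\ u\to0}\tau(M,u), \tag{1.4}$$
with $u=0$ allowed [22, Corollary 4.9 and Theorem 4.14]. In [22, Remark 4.2] they ask whether the value at the reference point can replace the upper limit. They exhibit a finite-dimensional convex multifunction for which this value is $0$ and the modulus is infinite. This leaves the question of which classes of systems satisfy the *pointbased formula*
$$\eta(M)=\tau(M,0). \tag{1.5}$$

Much of the literature tests all nearby solutions, as (1.4) does. This includes Li's characterization of error bounds for smooth convex inequalities [18], its extensions in [15] and [22, Theorem 5.6], and the nonconvex results in [14, 21]. Pointbased expressions for the modulus have been studied in finite dimensions for linear systems [7], for convex inequalities with locally conical solution sets [17], and for $C^2$ convex systems [6]. Sufficient conditions for calmness include surjectivity of $g'(0)$, injectivity with closed range in the case of equations [8], and directional conditions [2, 12]. None of these three is necessary.

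We show that, in infinite dimensions and under a mild hypothesis on $X$ or $\Lambda$, formula (1.5) holds throughout a Denjoy–Carleman class exactly for quasianalytic equality constraints (Theorem 4.1). Section 3 contains the two main examples. Both exist on every infinite-dimensional Banach space, and both can be made to violate any prescribed nonlinear error bound. In section 4 we prove the classification. Its positive part states that a quasianalytic equation between arbitrary Banach spaces is calm if and only if $g'(0)$ has closed range and Abadie's condition holds at the single point $0$. Section 5 gives consequences for error bounds and for Li's theorem.

When the kernel and range of $g'(0)$ are complemented, the positive part follows from Lyapunov–Schmidt reduction and the Denjoy–Carleman theorem, and we claim no novelty for that case. The same mechanism underlies the integrability lemma of Adams and Simon [1]; see [11] for related results under Fredholm hypotheses. Without complements this reduction is unavailable. The closest antecedent known to us is then Kato's perturbation theory of linear pencils [16]. Our proof transports smallness of Taylor polynomials along a chain of points, in the spirit of Bang's proof of the Denjoy–Carleman theorem [3]. Our examples use Josefson–Nissenzweig sequences, as Borwein and Fabian [5] did in constructing convex counterexamples.

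## 2. Preliminaries

We write $B_X$ for the closed unit ball and $[t]_+:=\max\{t,0\}$. Let $S$ be closed and $a\in S$. A vector $h$ lies in the contingent cone $T(S,a)$ if $(u_n-a)/s_n\to h$ for some $u_n\in S$ and $s_n\downarrow0$. It lies in the Clarke tangent cone $T_c(S,a)$ if $d(u+th,S)/t\to0$ as $u\to a$ in $S$ and $t\downarrow0$. The cone $T_c(S,a)$ is closed and convex, is contained in $T(S,a)$, and has polar $N_c(S,a)$. We will repeatedly use the implications
$$T_c(S,0)=X\ \Rightarrow\ \tau(M,0)=0;\qquad g'(0)=0,\ 0\in\mathrm{bd}(S)\ \Rightarrow\ \eta(M)=\infty. \tag{2.1}$$
For the second, let $x\notin S$ tend to $0$ and take $u\in S$ with $\|x-u\|\le2d(x,S)$. Then $d(g(x),\Lambda)\le\|g(x)-g(u)\|=o(d(x,S))$.

A *weight* is a sequence $1=\mu_1\le\mu_2\le\cdots$. Put $m_k:=\mu_1\cdots\mu_k$. An infinitely Fréchet differentiable mapping $g$ belongs to the *Denjoy–Carleman class* $C^\mu$ if every point has a neighborhood on which, for some $C\ge1$,
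$$\|g^{(k)}(x)\|\le C^k\,k!\,m_k\quad\forall k\ge1 .$$
Every such class contains the continuous polynomials. The constant weight gives the analytic mappings, and the weights $\mu_k=k^s$ with $s>0$ give the Gevrey classes. The weight is *quasianalytic* if
$$\sum_{k\ge1}\frac1{k\mu_k}=\infty. \tag{2.2}$$
We need two standard facts. In finite dimensions, $C^\mu$ is stable under sums, products and compositions [4]. If (2.2) fails, then $C^\mu$ contains a function $\theta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$; take a rescaled primitive of the function in [13, Theorem 1.3.5].

We use Ekeland's principle [10] in the following form. Let $\Phi\ge0$ be continuous on a closed subset $D$ of a Banach space, let $x^0\in D$, and let $\lambda>0$. Then some $x\in D$ satisfies $\|x-x^0\|\le\Phi(x^0)/\lambda$ and $\Phi(x')\ge\Phi(x)-\lambda\|x'-x\|$ for all $x'\in D$.

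**LEMMA 2.1.** *If $\dim X=\infty$, then there are $e_n\in X$ and $\xi_n\in X^*$ such that $\xi_i(e_j)=\delta_{ij}$, $\|e_n\|\le3$, $\|\xi_n\|\le2$, and $\xi_n(h)\to0$ for every $h\in X$.*

*Proof.* The Josefson–Nissenzweig theorem [9, Chapter XII] provides a weak\* null sequence of unit functionals $x_j^*$. Suppose $e_i,\xi_i$ have been chosen for $i<n$, and let $F:=\mathrm{span}\{\xi_i:i<n\}$.

We have $\liminf_j d(x_j^*,F)\ge1/2$. Indeed, if $\|x_j^*-f_j\|\le c$ along a subsequence with $f_j\in F$, we may assume that $f_j\to f$. Weak\* lower semicontinuity of the norm gives $\|f\|\le c$, so $1\le2c$.

For a sufficiently large $j\ge n$, the functional $\xi_n:=x_j^*-\sum_{i<n}x_j^*(e_i)\xi_i$ therefore satisfies $\|\xi_n-x_j^*\|\le1/n$ and $d(\xi_n,F)>1/3$. It vanishes at $e_1,\dots,e_{n-1}$. Its norm on $\bigcap_{i<n}\ker\xi_i$ equals $d(\xi_n,F)$, so this subspace contains a suitable $e_n$. ∎

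**LEMMA 2.2.** *Let $L$ be a subspace of a normed space, and let $\varepsilon>0$. If $\|y-v\|\ge\|y\|-\varepsilon\|v\|$ for all small $v\in L$, then $d(y,L)\ge(1-2\varepsilon)\|y\|$.*

*Proof.* By convexity of $t\mapsto\|y-tv\|$, the inequality holds for all $v\in L$. Only vectors with $\|v\|\le2\|y\|$ matter in computing $d(y,L)$. ∎

For an equation, that is, for $\Lambda=\{0\}$, we write
$$A:=g'(0),\qquad K:=\ker A,\qquad \kappa:=\inf\{c>0:\ d(x,K)\le c\|Ax\|\ \ \forall x\in X\}.$$
The number $\kappa$ is finite exactly when $A$ has closed range.

**PROPOSITION 2.3.** *Let $\Lambda=\{0\}$ and let $g$ be smooth.*

(i) *$\tau(M,0)<\infty$ if and only if $\kappa<\infty$ and $T_c(S,0)=K$. In that case $\tau(M,0)=\kappa$.*

(ii) *If $M$ is calm, then $\eta(M)=\tau(M,0)=\kappa$.*

(iii) *If $\dim K<\infty$ and $\tau(M,0)<\infty$, then $M$ is calm.*

*Proof.* Always $T_c(S,0)\subset K$. If $\tau(M,0)<\infty$, then $N_c(S,0)\subset A^*(Y^*)\subset K^\perp$, and hence $T_c(S,0)=K$. By the Hahn–Banach theorem, $\kappa$ is the infimum of all $c>0$ with $K^\perp\cap B_{X^*}\subset cA^*(B_{Y^*})$. This proves (i).

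Consider the following property: for each $\varepsilon>0$ there is $\delta>0$ such that
$$d(u+h,S)\le\varepsilon\|h\|\quad\forall u\in S\cap B(0,\delta),\ h\in K\cap B(0,\delta). \tag{2.3}$$
If $\kappa<\infty$, it implies $\eta(M)\le\kappa$. To see this, let $x\notin S$ be close to $0$. Choose $u\in S$ with $\|x-u\|\le2d(x,S)$, and then $h\in K$ with $\|h\|\le2\|x-u\|$ and $\|x-u-h\|\le\kappa\|A(x-u)\|+\varepsilon\|x-u\|$. Since $\|A(x-u)\|\le\|g(x)\|+\varepsilon\|x-u\|$, we obtain
$$d(x,S)\le\|x-u-h\|+\varepsilon\|h\|\le\kappa\|g(x)\|+2(\kappa+3)\varepsilon\,d(x,S),$$
as required. Under the hypotheses of (iii), property (2.3) follows from (i) and compactness of the unit sphere of $K$. This proves (iii).

If $M$ is calm, then (2.3) follows from (1.2) and smoothness. In particular $T_c(S,0)=K$, and it remains to prove $\kappa\le\eta(M)$. Let $c>\eta(M)$, $x\in X$ and $\varepsilon>0$. Choose $u_t\in S$ with $\|tx-u_t\|\le ct\|Ax\|+o(t)$. Then $Au_t=o(t)$. For small $t$, the point $x':=u_t/t$ satisfies $\|x'-x\|\le c\|Ax\|+\varepsilon$ and $\|Ax'\|\le\varepsilon$. Repeating this with $\varepsilon/2,\varepsilon/4,\dots$ gives a Cauchy sequence with limit in $K$. Thus $d(x,K)\le c\|Ax\|+2(1+c)\varepsilon$, and (ii) follows. ∎

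## 3. Boundary points with trivial Clarke normal cone

In this section $X$ is any infinite-dimensional Banach space, $e_n,\xi_n$ are as in Lemma 2.1, and $\omega:(0,\infty)\to(0,\infty)$ is an arbitrary function.

In the first example, the complement of the solution set is a union of thin lenses accumulating at $0$. The $n$th lens is nearly parallel to $\ker\xi_n$. Its rim is cuspidal, so that the rim contributes no normals in substantially different directions.

**THEOREM 3.1.** *There is a continuous polynomial $f:X\to\mathbb R$ of degree at most $14$, with $f(0)=0$ and $f'(0)=0$, such that $S:=\{f\le0\}$ has the following properties.*

(i) *$T_c(S,0)=X$.*

(ii) *There are points $x^n\to0$ with $0<f(x^n)\le\omega(d(x^n,S))$.*

*Proof.* Define continuous polynomials
$$b_n:=16^{-2n}-(\xi_n-2^{-n})^2-\sum_{i\ne n}2^{-i}\xi_i^2,\qquad b:=\sum_n2^{-n}\xi_n^2\,b_n,\qquad q:=\sum_n2^{-n}\xi_n^2(\xi_n-2^{-n}),$$
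and put
$$f:=(b^3-q^2)\sum_n\varepsilon_n\xi_n^2,$$
where $\varepsilon_n\in(0,2^{-n}]$ will be chosen below. Clearly $f(0)=0$ and $f'(0)=0$. Let $\psi:=[b]_+^{3/2}-|q|$. Then $f>0$ exactly where $\psi>0$, so $S$ does not depend on the $\varepsilon_n$.

At $x^n:=2^{-n}e_n$ we have $q=0$ and $0<b<1$. Hence $0<f(x^n)\le\varepsilon_n$. The choice $\varepsilon_n:=\min\{2^{-n},\omega(d(x^n,S))\}$ gives (ii).

To prove (i), let $V_n:=\{b_n>0\}$. By the definition of $b_n$ and the Cauchy–Schwarz inequality,
$$|\xi_n-2^{-n}|<16^{-n},\qquad \xi_n>2^{-n-1},\qquad \sum_{i\neq n}2^{-i}|\xi_i|<16^{-n}\quad\text{on }V_n. \tag{3.1}$$
The sets $V_n$ are pairwise disjoint, because a point of $V_n\cap V_m$ with $n<m$ would satisfy $8^{-n}/4<2^{-n}\xi_n^2<16^{-2m}$. Since $b>0$ forces some $b_n>0$, the set $X\setminus S$ is the disjoint union of the open sets $U_n:=V_n\setminus S$. In particular, a segment that misses $S$ lies in a single $U_n$.

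Disjointness also gives $b\le2^{-n}\xi_n^2\,16^{-2n}$ on $V_n$. Moreover, $b'$ is bounded on $B_X$, and
$$q'(x)=\sum_i2^{-i}\big(3\xi_i(x)^2-2^{1-i}\xi_i(x)\big)\xi_i .$$
Together with (3.1), these facts yield a constant $C$, independent of $n$, such that
$$\|([b]_+^{3/2})'(x)\|\le C16^{-n},\qquad \|q'(x)-8^{-n}\xi_n\|\le C16^{-n}\qquad\forall x\in V_n\cap B_X. \tag{3.2}$$

Fix $h\in X$. Let $u\in S$ be close to $0$, let $t>0$ be small, and suppose that $x:=u+th\in U_n$. By (3.1), $\|x\|>2^{-n-2}$. Thus $n\to\infty$ as $(u,t)\to(0,0)$. Let $u'$ be the last point of $S$ on the segment from $u$ to $x$. Then $(u',x]\subset U_n$ and $\psi(u')\le0$, so (3.2) gives
$$8^n\psi(x)\le t\big(|\xi_n(h)|+2C2^{-n}\|h\|\big). \tag{3.3}$$

Choose $\alpha\in\{-1,1\}$ with $\alpha q(x)=|q(x)|$. Consider the segment $x+\alpha se_n$, $0\le s\le s_0:=2\cdot8^n\psi(x)$. By (3.3) it lies in $B_X$ when $u$ and $t$ are small. Suppose it misses $S$, and hence lies in $U_n$. The function
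$$\chi(s):=([b]_+^{3/2}-\alpha q)(x+\alpha se_n)$$
majorizes $\psi(x+\alpha se_n)$ and satisfies $\chi(0)=\psi(x)$. By (3.2), $\chi'\le-8^{-n}+6C16^{-n}\le-8^{-n}/2$ for large $n$. Hence $\chi(s_0)\le0$, so the endpoint belongs to $S$, a contradiction.

Therefore $d(x,S)\le3s_0$. By (3.3) and $\xi_n(h)\to0$, this is $o(t)$. Thus $h\in T_c(S,0)$. ∎

The second example is a hypersurface, smooth away from a subspace, whose normal turns slowly through $\xi_1,\xi_2,\dots$ as that subspace is approached.

**THEOREM 3.2.** *Let $\mu$ be a nonquasianalytic weight. There is $f:X\to\mathbb R$ of class $C^\mu$, vanishing at $0$ together with all its derivatives, such that $S_0:=\{f=0\}$ and $S_-:=\{f\le0\}$ have the following properties.*

(i) *$N_c(S_0,u)=\mathbb Rf'(u)$ and $N_c(S_-,u)=\mathbb R_+f'(u)$ for every $u\in S_0$.*

(ii) *There are points $x^j\to0$ with $0<f(x^j)\le\omega(d(x^j,S_0))$ and $d(x^j,S_0)=d(x^j,S_-)$.*

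*Proof.* We first find a nonquasianalytic weight $\mu'$ with $\mu'_k/\mu_k\to0$. By dominated convergence, there are $\beta_i>0$ with $\sum_kk^{-1}\min\{1/\mu_k,\beta_i\}\le2^{-i}$. Put $a_k:=\sum_i\min\{1/\mu_k,\beta_i\}$. This sequence is nonincreasing and $\sum_ka_k/k<\infty$. Also $\mu_ka_k\to\infty$, because $\mu_k\to\infty$. Thus $\mu'_k:=a_1/a_k$ works.

Take $\theta\in C^{\mu'}$ as in section 2 and put $L:=96\sup|\theta'|$. Define
$$q_n:=\sum_{i\le n+1}\xi_i^2,\qquad \ell_n:=-L^{-1}\log q_n,\qquad \theta_n:=\theta(4^{-n}\ell_n-1),$$
with $\ell_n=\infty$ and $\theta_n=1$ where $q_n=0$. Then $\ell_{n+1}\le\ell_n$. Also $\theta_n=0$ where $\ell_n\le4^n$, and $\theta_n=1$ where $\ell_n\ge2\cdot4^n$. Let
$$Z:=\bigcap_n\ker\xi_n,\qquad \varphi:=\xi_1+\sum_{n\ge1}\theta_n\cdot(\xi_{n+1}-\xi_n).$$
Every term vanishes on $Z$. For $x\notin Z$, let $n=n(x)$ be the least integer with $\ell_n(x)\le3\cdot4^n$. On a neighborhood of $x$ we have $\theta_i=1$ for all $i<n$ and $\theta_i=0$ for all $i>n$. On that neighborhood,
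$$\varphi=(1-\theta_n)\xi_n+\theta_n\xi_{n+1}.$$
Thus $\varphi$ is smooth off $Z$. It is continuous on $X$, since $|\varphi|\le2d(\cdot,Z)$.

We have $\|q_n'\|\le4\sqrt{(n+1)q_n}$ and $|\xi_{n+1}-\xi_n|\le2\sqrt{q_n}$. Hence, for $n=n(x)$,
$$\|\varphi'(x)-(1-\theta_n(x))\xi_n-\theta_n(x)\xi_{n+1}\|\le\frac{8\sqrt{n+1}\,\sup|\theta'|}{4^nL}\le\frac{2^{-n}}{12}. \tag{3.4}$$
Testing on $e_n+e_{n+1}$ shows that $\|\varphi'(x)\|\ge1/8$ off $Z$. Ekeland's principle for $|\varphi|$ with $\lambda=1/9$ must therefore produce a zero of $\varphi$. Consequently,
$$d(x,\{\varphi=0\})\le9|\varphi(x)|,\qquad d(x,\{\varphi\le0\})\le9[\varphi(x)]_+\qquad\forall x\in X. \tag{3.5}$$

Let $z\in Z$ and $h\in X$. As $x\to z$ outside $Z$, we have $n(x)\to\infty$, so $\varphi'(x)h\to0$ by (3.4). A line either lies in $Z$ or meets it at most once. The mean value theorem then gives $\varphi(u+th)-\varphi(u)=o(t)$ as $u\to z$ and $t\downarrow0$. By (3.5),
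$$T_c(\{\varphi=0\},z)=T_c(\{\varphi\le0\},z)=X. \tag{3.6}$$

We now smooth $\varphi$ without changing its sign. Let $f_n:=(1-\theta_n)\varphi$. Since $(1-\theta_n)\theta_i=0$ for $i>n$, we have $f_n=\varphi_n-\theta_n\varphi_n$, where $\varphi_n:=\xi_1+\sum_{i\le n}\theta_i\cdot(\xi_{i+1}-\xi_i)$. Thus $f_n-\xi_1$ is a finite sum of terms, each a compactly supported $C^{\mu'}$ function of finitely many of the $\xi_i$. Since $\mu'_k/\mu_k\to0$, there are $C_n,B_n\ge1$ with
$$\|f_n^{(k)}(x)\|\le C_n^k\,k!\,\mu_1'\cdots\mu_k'\le B_n\,k!\,m_k\qquad\forall x\in X,\ k\ge1.$$
For any $\varepsilon_n\in(0,2^{-n}/B_n]$, the function $f:=\sum_n\varepsilon_nf_n$ therefore belongs to $C^\mu$. Each $f_n$ vanishes near $Z$, so $f$ and all its derivatives vanish on $Z$.

Off $Z$ we have $f=w\varphi$, where $w:=\sum_n\varepsilon_n(1-\theta_n)$ is smooth and positive. Hence $S_0=\{\varphi=0\}$ and $S_-=\{\varphi\le0\}$. Assertion (i) follows from (3.6) at points of $Z$. At the other zeros $f'\ne0$, and (i) follows from the implicit function theorem.

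Finally, put $s_j:=\exp(-4^jL/2)$ and $x^j:=s_je_j$. Then $\theta_n(x^j)=1$ for $n<j$ and $\theta_n(x^j)=0$ for $n\ge j$. Thus $f(x^j)=s_j\sum_{n\ge j}\varepsilon_n>0$. By the intermediate value theorem, $d(x^j,S_0)=d(x^j,S_-)$. This number $d_j>0$ does not depend on the $\varepsilon_n$. Requiring also that $\varepsilon_n\le2^{-n}\min_{j\le n}\omega(d_j)$ gives (ii). ∎

## 4. The pointbased formula for the calmness modulus

We say that $\Lambda$ is *locally a subspace* if it coincides near $0$ with a closed linear subspace of $Y$.

**THEOREM 4.1.** *Let $\dim X=\infty$, let $\Lambda\subset Y$ be closed and convex with $0\in\mathrm{bd}(\Lambda)$, and let $\mu$ be a weight. Assume at least one of the following:*

(H1) *$\Lambda$ has nonempty interior in its closed linear span (for instance, $\dim Y<\infty$);*

(H2) *$\Lambda$ is a cone;*

(H3) *$X$ has an infinite-dimensional separable quotient (for instance, $X$ is separable).*

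*Then the following statements are equivalent.*

(a) *$\eta(M)=\tau(M,0)$ for every $g:X\to Y$ of class $C^\mu$ with $g(0)=0$.*

(b) *$M$ is calm for every such $g$ with $\tau(M,0)=0$.*

(c) *$\mu$ is quasianalytic and $\Lambda$ is locally a subspace.*

*If $\Lambda$ is not locally a subspace, then* (b) *fails for a continuous polynomial $g$ of degree at most $14$.*

The implication (a)⇒(b) is trivial. The next two subsections prove (b)⇒(c) and (c)⇒(a). Hypotheses (H1)–(H3) are used only in Case 3 below.

### 4.1. Necessary conditions for the formula

*Proof of* (b)⇒(c) *and of the last assertion.* Suppose that (c) fails, and let $G:=\mathbb R_+\Lambda$.

*Case 1: $\Lambda$ is locally a subspace.* Then $\mu$ is not quasianalytic. The subspace is proper because $0\in\mathrm{bd}(\Lambda)$, so we can choose a vector $v$ outside it. Let $g(x):=f(x)v$, with $f$ from Theorem 3.2. Near $0$ we have $S=S_0$. By (2.1), $\tau(M,0)=0$ and $\eta(M)=\infty$.

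*Case 2: $G$ is not a linear subspace.* Choose $v\in\Lambda$ with $-v\notin G$. For $|t|\le1$, we have $tv\in\Lambda$ exactly when $t\ge0$. Let $g(x):=-f(x)v$, with $f$ from Theorem 3.1. Near $0$ we have $S=\{f\le0\}$, and (2.1) applies again.

*Case 3: $G$ is a linear subspace, but $\Lambda$ is not locally a subspace.* If $G$ were closed, Baire's theorem would make $\Lambda$ a neighborhood of $0$ in $G$. So $G$ is not closed. This excludes (H1) and (H2), and hence (H3) holds. Moreover, $G\setminus\Lambda$ contains arbitrarily small vectors. Otherwise the closed set $\Lambda$ would contain a ball of $\mathrm{cl}(G)$ centered at $0$, and $G$ would be closed.

Let $Q$ be a quotient map from $X$ onto an infinite-dimensional separable space. That space has a biorthogonal sequence whose vectors have dense span [19, section 1.f]. Lifting and rescaling it gives a biorthogonal sequence $(z_n,z_n^*)$ in $X\times X^*$ such that $z_n\to0$, every $z_n^*$ vanishes on $\ker Q$, and $\ker Q+\mathrm{span}\{z_n\}$ is dense in $X$. Choose $v_n\in G\setminus\Lambda$ with $\|v_n\|\|z_n^*\|\le2^{-n}$, and put
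$$g(x):=\sum_nz_n^*(x)v_n.$$
This is a compact linear operator with values in $\mathrm{cl}(G)$. The closed convex set $S$ contains $\ker Q$ and small positive multiples of each $\pm z_n$. Thus $T_c(S,0)=\mathrm{cl}(\mathbb R_+S)=X$ and $\tau(M,0)=0$.

As $t\downarrow0$, the $1$-Lipschitz functions $y\mapsto d(ty,\Lambda)/t$ tend to $0$ pointwise on $G$. They therefore do so uniformly on $g(B_X)$. If $M$ were calm, we would get $d(x,S)=o(\|x\|)$, and so $\delta B_X\subset S+\frac\delta2B_X$ for some $\delta>0$. The separation theorem would then give $\frac\delta2B_X\subset S$. This is impossible, since $z_n\to0$ and $z_n\notin S$. ∎

### 4.2. Sufficient conditions for the formula

The implication (c)⇒(a) will follow from a stronger result, in which $X$ and $Y$ are arbitrary Banach spaces.

**THEOREM 4.2.** *Let $\mu$ be quasianalytic, let $g$ be of class $C^\mu$ near $0$ with $g(0)=0$, and let $\Lambda=\{0\}$. The following statements are equivalent.*

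(i) *$M$ is calm.*

(ii) *$\tau(M,0)<\infty$.*

(iii) *$A=g'(0)$ has closed range and $\ker A\subset T(S,0)$.*

*When they hold, $\eta(M)=\tau(M,0)=\kappa$.*

By Proposition 2.3, only (iii)⇒(i) needs proof. We assume (iii), fix some notation, and prove four lemmas.

*Normalization.* Let $R:=A(X)$. Multiplying $g$ by a constant, we arrange that $\kappa<1$. Then
$$\text{each }y\in R\text{ equals }Ax\text{ for some }x\text{ with }\|x\|\le\|y\|. \tag{4.1}$$
Put $\sigma:=10^{-3}$, $\nu_k:=\mu_{k+1}$, $r_k:=1/\nu_k$ and $g_j(a):=g^{(j)}(a)/j!$. Replacing $g$ by $g(r\,\cdot)/r$ does not affect $A$, (i) or (iii). Taking $r$ small, we may assume that, for $\|a\|<2$ and $j\ge2$,
$$\|g'(a)-A\|\le\tfrac1{200},\qquad \|g_j(a)\|\le\sigma^{j-1}\nu_1\cdots\nu_{j-1}. \tag{4.2}$$

*Spaces of series.* For a Banach space $E$, let $W(E)$ be the Banach space of series $x(t)=\sum_{j\ge1}x_jt^j$ with $\|x\|:=\sum_j\|x_j\|<\infty$. Let $\tilde E$ be the Banach space of absolutely summable power series in commuting variables $t_1,t_2,\dots$ with coefficients in $E$, normed in the same way. Constant terms are allowed in $\tilde E$, so $E\subset\tilde E$.

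A bounded multilinear mapping extends to these spaces by multiplication of series, without increase of norm. We use the same symbol for the extension. The renaming $t\mapsto t_1$, $t_i\mapsto t_{i+1}$ embeds $W(\tilde E)$ isometrically in $\tilde E$ and commutes with the extensions. This embedding is the reason for using infinitely many variables.

The range of $A:\tilde X\to\tilde Y$ consists of the series whose coefficients all lie in $R$. We denote it by $R$ as well. Property (4.1) persists, and the distance of a series to $R$ is the sum of the distances of its coefficients.

*The defect.* For $y\in\tilde Y$ define
$$\Delta(y):=\big[d(y,R)-\tfrac12\|y\|\big]_+ .$$
This function is positively homogeneous and $2$-Lipschitz. Call $y$ *transverse* if $d(y,R)\ge\frac34\|y\|$. A transverse $y$ satisfies $\|y\|\le4\Delta(y)$. In particular, a transverse element of $R$ is zero.

For $\|a\|<1$ and $k\ge1$, consider the rescaled Taylor polynomial and its maximal defect,
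$$p_{a,k}(z):=r_k^{-1}\sum_{j=1}^kg_j(a)(r_kz)^j,\qquad D_{a,k}(r):=\sup\{\Delta(p_{a,k}(z)):\ z\in\tilde X,\ \|z\|\le r\}.$$
By (4.2) and the inequality $\frac1{200}+\sum_{j\ge2}j\sigma^{j-1}<\frac1{100}$, the mapping $p_{a,k}-A$ is $\frac1{100}$-Lipschitz on the closed unit balls of $X$, $\tilde X$, $W(X)$ and $W(\tilde X)$.

We will use the following comparison. Suppose that $p-A$ is $\frac1{100}$-Lipschitz on a set containing $z,z'$, and that $\|z-z'\|\le20\|A(z-z')\|$. Then
$$\|z-z'\|\le25\|p(z)-p(z')\|,\qquad \Delta(p(z))\le2\|p(z')\|. \tag{4.3}$$
The first inequality follows from $\|z-z'\|\le20\|p(z)-p(z')\|+\frac15\|z-z'\|$. The second follows from
$$d(p(z),R)\le\|p(z')\|+\tfrac1{100}\|z-z'\|\le\tfrac54\|p(z')\|+\tfrac14\|p(z)\|.$$

Given $p=p_{a,k}$ and a series $x(t)$, write $p(x(t))=\sum_{j\ge1}c_j(x)t^j$. The first lemma takes the place of Lyapunov–Schmidt reduction.

**LEMMA 4.3.** *Let $E$ be $X$ or $\tilde X$, and let $p=p_{a,k}$, $J\subset\{1,2,\dots\}$, $s\in(0,1]$ and $z\in E$. Put*
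$$\Phi(x):=s^{-1}\|z-x(s)\|+10\sum_{j\in J}\|c_j(x)\|\qquad(x\in W(E)).$$
*If $\|x^0\|+8\Phi(x^0)<1$, then there is $x\in W(E)$ with $\|x-x^0\|\le8\Phi(x^0)$ such that $c_j(x)$ is transverse for every $j\in J$ and*
$$\|z-x(s)\|\le2\|A(z-x(s))\|. \tag{4.4}$$

*Proof.* Apply Ekeland's principle on the closed unit ball of $W(E)$ with $\lambda=1/8$. The resulting point $x$ is interior to the ball.

Let $j\in J$ and let $y\in R$ be small. Choose $v$ with $Av=y$ and $\|v\|\le\|y\|$. The series $p(x-t^jv)$ differs from $p(x)-t^jy$ by at most $\|y\|/100$. Comparing $x$ with $x-t^jv$ gives
$$-\tfrac18\|y\|\le\|y\|+10\big(\|c_j(x)-y\|-\|c_j(x)\|+\tfrac1{100}\|y\|\big).$$
Hence $\|c_j(x)-y\|\ge\|c_j(x)\|-\frac18\|y\|$, and $c_j(x)$ is transverse by Lemma 2.2.

Next let $e:=z-x(s)$, and let $h\in E$ be small with $Ah=0$. Comparing $x$ with $x+th$ gives
$$-\tfrac18\|h\|\le s^{-1}(\|e-sh\|-\|e\|)+\tfrac1{10}\|h\|.$$
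Thus $\|e-sh\|\ge\|e\|-\frac14\|sh\|$. Lemma 2.2 and (4.1) yield $\frac12\|e\|\le d(e,\ker A)\le\|Ae\|$. ∎

Abadie's condition is used only in the next lemma.

**LEMMA 4.4.** *Let $p=p_{0,k}$, $1\le j\le k$ and $x^0\in W(X)$. If $c_i(x^0)=0$ for all $i<j$, then $c_j(x^0)\in R$.*

*Proof.* We use induction on $j$. For $j=1$ we have $c_1(x^0)=Ax^0_1$. Let $j\ge2$. Replacing $t$ by a small multiple of $t$, we may assume that $\|x^0\|<1/2$. Since $Ax_1^0=0$, hypothesis (iii) provides $s_n\downarrow0$ and $u_n\in r_k^{-1}S$ with $u_n/s_n\to x_1^0$. By Taylor's formula, $p(u_n)=O(s_n^{k+1})$.

Apply Lemma 4.3 with $J=\{1,\dots,j-1\}$, $s=s_n$ and $z=u_n$. The values $\Phi(x^0)$ tend to $0$, so for large $n$ we obtain series $x^n\to x^0$. Transversality and the induction hypothesis show successively that $c_1(x^n),\dots,c_{j-1}(x^n)$ vanish. Consequently,
$$p(x^n(s_n))=s_n^j\big(c_j(x^0)+o(1)\big).$$
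By (4.4) and (4.3), $v_n:=x^n(s_n)-u_n=O(s_n^j)$. Both $x^n(s_n)$ and $u_n$ are $O(s_n)$, and $p'(0)=A$. Therefore
$$p(x^n(s_n))-p(u_n)-Av_n=O(s_n\|v_n\|)=O(s_n^{j+1}).$$
It follows that $c_j(x^0)=\lim_nAv_n/s_n^j$, which lies in the closed subspace $R$. ∎

From now on, $\rho:=1/64$.

**LEMMA 4.5.** *For $\|a\|<1$, $k\ge1$ and $0<\lambda\le1/4$,*
$$D_{a,k}(\rho)\le4^{-k}\big(8\lambda^{-k}D_{a,k}(\lambda)+1\big). \tag{4.5}$$
*Moreover, $D_{0,k}(\rho)\le4^{-k}$.*

*Proof.* Let $p=p_{a,k}$ and $z\in\tilde X$ with $\|z\|\le\rho$. Apply Lemma 4.3 with $E=\tilde X$, $J=\{1,2,\dots\}$, $s=1/4$ and $x^0=0$. We obtain $x\in W(\tilde X)$ with $\|x\|\le1/2$ such that all $c_j:=c_j(x)$ are transverse. In particular, $\sum_j\|c_j\|\le\frac43\|p(x)-Ax\|\le1$. By (4.4) and (4.3),
$$\Delta(p(z))\le2\|p(x(1/4))\|\le2\sum_{j\le k}4^{-j}\|c_j\|+4^{-k}. \tag{4.6}$$

After renaming the variables, $x(\lambda t)$ is an element of $\tilde X$ of norm at most $\lambda$. Its image $\sum_j\lambda^jc_jt^j$ under $p$ is transverse. Hence $\sum_j\lambda^j\|c_j\|\le4D_{a,k}(\lambda)$. Since $4^{-j}\le(4\lambda)^{-k}\lambda^j$ for $j\le k$, inequality (4.6) gives (4.5).

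Now let $a=0$ and $j\le k$, and suppose that $c_i=0$ for all $i<j$. Substitute arbitrary values in $[-1,1]$ for $t_1,t_2,\dots$ and apply Lemma 4.4. This shows that all values of the series $c_j$ lie in $R$. Its image in $Y/R$ vanishes identically, so all coefficients of $c_j$ lie in $R$. Being transverse, $c_j$ is zero. By induction $c_1=\dots=c_k=0$, and (4.6) gives the last assertion. ∎

Define
$$\Sigma:=\{b\in B(0,1):\ g(b)\text{ is transverse}\}.$$
Call a pair $(a,k)$ *good* if $\|a\|<1$, $\|g(a)\|\le2^{-k}r_k$ and $D_{a,k}(\rho)\le2^{-k}$. By Lemma 4.5, every pair $(0,k)$ is good. The next lemma moves the base point at the cost of lowering the order.

**LEMMA 4.6.** *Let $(a,k)$ be good, and let $b\in\Sigma$ satisfy $\|b-a\|\le\rho r_k/2$. If $9\le l<k$ and*
$$128\,\nu_k\le2^{k/l}\nu_l, \tag{4.7}$$
*then $(b,l)$ is good.*

*Proof.* Put $v:=b-a$ and $g_0:=g$. By Taylor's formula and (4.2), for $0\le j\le k$,
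$$\Big\|g_j(b)-\sum_{i=j}^k\binom ijg_i(a)v^{i-j}\Big\|\le\binom{k+1}j(\sigma\nu_k)^k\|v\|^{k+1-j}.$$
Let $z\in\tilde X$ with $\|z\|\le\rho/2$. Apply the $j$-linear mapping on the left to $(r_kz)^j$, sum over $j$, and divide by $r_k$. This gives
$$\big\|r_k^{-1}g(b)+p_{b,k}(z)-r_k^{-1}g(a)-p_{a,k}(r_k^{-1}v+z)\big\|\le\sigma^k\rho^{k+1}\le2^{-k}.$$
Since $(a,k)$ is good, it follows that $\Delta(r_k^{-1}g(b)+p_{b,k}(z))\le5\cdot2^{-k}$. We first take $z=0$ and use $b\in\Sigma$, and then let $z$ vary. The result is
$$\|g(b)\|\le20\cdot2^{-k}r_k,\qquad D_{b,k}(\rho/2)\le45\cdot2^{-k}. \tag{4.8}$$

Put $\lambda:=\rho r_k/(2r_l)=\nu_l/(128\nu_k)\le1/128$. Condition (4.7) says that $2^{-k}\le\lambda^l$. For $l<j\le k$ we have $\|g_j(b)\|\le\sigma^{j-1}\nu_l^{\,l}\nu_k^{\,j-1-l}$. Hence, for $z\in\tilde X$ with $\|z\|\le\lambda$,
$$\Big\|\frac{r_k}{r_l}\,p_{b,k}\Big(\frac{r_l}{r_k}z\Big)-p_{b,l}(z)\Big\|\le\lambda^{l+1}\sum_{l<j\le k}\sigma^{j-1}128^{-(j-1-l)}\le\lambda^l .$$
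As $r_k\le r_l$, this and (4.8) give $D_{b,l}(\lambda)\le47\lambda^l$. By (4.5), $D_{b,l}(\rho)\le377\cdot4^{-l}\le2^{-l}$. Finally, (4.8) gives $\|g(b)\|\le20\lambda^lr_l\le2^{-l}r_l$. ∎

*Proof of Theorem 4.2.* We first show that
$$\|x\|+10\|g(x)\|<1\ \Longrightarrow\ \exists\,b\in\Sigma\ \text{ with }\ \|b-x\|\le10\|g(x)\|. \tag{4.9}$$
Apply Ekeland's principle to $\|g(\cdot)\|$ on $B_X$ with $\lambda=1/10$. The resulting point $b$ is interior to the ball. By (4.1) and (4.2), $\|g(b)-y\|\ge\|g(b)\|-(\frac1{10}+\frac1{200})\|y\|$ for all small $y\in R$. Lemma 2.2 gives $b\in\Sigma$.

In view of (4.9), calmness follows once we show that $g(x)=0$ for every $x\in\Sigma$ with $\|x\|<1/4$. Fix such an $x$ and an integer $k_0\ge16$.

*Choice of orders.* Given $k_i$, let $k_{i+1}$ be the least $k>k_i$ satisfying (4.7) with $l=k_i$, or $\infty$ if there is none. For $k_i\le k<k_{i+1}$ we have $128\nu_k>2^{k/k_i}\nu_{k_i}$. Hence
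$$\sum_{k_i\le k<k_{i+1}}\frac1{k\nu_k}\le\frac{128}{k_i\nu_{k_i}}\sum_{k\ge k_i}2^{-k/k_i}\le128\,r_{k_i}.$$
By (2.2), every $k_i$ is finite and $\sum_ir_{k_i}=\infty$. Put $\delta_i:=\rho r_{k_i}/4$ and choose $n$ with $\frac25\sum_{i=1}^n\delta_i>\|x\|$.

*The chain.* Start at $a_n:=0$. Suppose that $1\le i\le n$, that $(a_i,k_i)$ is good, and that $e:=x-a_i$ satisfies $\|e\|\le\|x\|$. There are three possibilities.

1. If $\|e\|\le\delta_i$, then $(x,k_{i-1})$ is good by Lemma 4.6. Hence $\|g(x)\|\le2^{-k_0}$.

2. If $\|e\|\le20\|Ae\|$, then (4.3), applied to $g$, gives $\|g(x)\|\le4\Delta(g(x))\le8\|g(a_i)\|\le8\cdot2^{-k_0}$.

3. Otherwise, put $a':=a_i+\delta_ie/\|e\|$. Then $\|a'\|\le2\|x\|<1/2$. Since $k_i\ge16$, we have $\|g(a_i)\|\le256\cdot2^{-k_i}\delta_i\le\delta_i/200$. Therefore
$$\|g(a')\|\le\big(\tfrac1{200}+\tfrac1{20}+\tfrac1{200}\big)\delta_i=\tfrac3{50}\delta_i .$$
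By (4.9), there is $a_{i-1}\in\Sigma$ with $\|a_{i-1}-a'\|\le\frac35\delta_i$. Then $\|a_{i-1}-a_i\|\le2\delta_i=\rho r_{k_i}/2$, so $(a_{i-1},k_{i-1})$ is good by Lemma 4.6. Moreover, $\|x-a_{i-1}\|\le\|x-a_i\|-\frac25\delta_i$.

By the choice of $n$, the third possibility cannot occur for all $i=n,\dots,1$. Hence $\|g(x)\|\le8\cdot2^{-k_0}$. Since $k_0$ was arbitrary, $g(x)=0$. ∎

*Proof of* (c)⇒(a) *in Theorem 4.1.* Let $\Lambda$ coincide near $0$ with the closed subspace $G$, and let $\pi:Y\to Y/G$ be the quotient map. Then $d(g(x),\Lambda)=\|\pi g(x)\|$ near $0$, and $\pi^*$ is an isometry onto $N(\Lambda,0)=G^\perp$. Passing to the equation $\pi g(x)=0$ therefore changes neither $\eta(M)$ nor $\tau(M,0)$. By Theorem 4.2, these numbers are either both infinite or both finite and equal. ∎

*Remark 4.1.* We do not know whether (H1)–(H3) can be omitted altogether. The linear example of Case 3 does require (H3) when $\Lambda$ is symmetric. In that situation $S$ is a barrel in its dense linear span without being a neighborhood of $0$ there. A Banach space has a dense nonbarrelled subspace exactly when it has an infinite-dimensional separable quotient [20].

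## 5. Application to error bounds for equations and inequalities

For equations the classification needs no additional hypothesis. It also shows that testing every solution, without a uniform constant, works for no more classes than testing one solution.

**COROLLARY 5.1.** *Let $X$ and $Y\ne\{0\}$ be Banach spaces, let $\Lambda=\{0\}$, and let $g$ range over the mappings of class $C^\mu$ with $g(0)=0$. The following statements are equivalent.*

(i) *Formula* (1.5) *holds for every $g$.*

(ii) *The equation $g(x)=0$ has a local error bound at $0$ whenever $\tau(M,u)<\infty$ for all $u\in S$.*

(iii) *$\dim X<\infty$ or $\mu$ is quasianalytic.*

*Proof.* Proposition 2.3 and Theorem 4.2 give (iii)⇒(i), and (i)⇒(ii) is clear. If (iii) fails, take $g=fv$ with $\|v\|=1$ and $f$ from Theorem 3.2. Then $\tau(M,u)$ equals $0$ where $f'(u)=0$, and equals $1/\|f'(u)\|$ at the other solutions. By (2.1), $M$ is not calm. ∎

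Zheng and Ng [22, Lemma 5.5 and Theorem 5.6] extend Li's theorem by deriving a uniform constant from the basic constraint qualification at nearby boundary points. They use the additional condition (5.7) of [22], which holds for their convex-composite systems. In every infinite-dimensional space, that condition cannot be dropped even for a single inequality.

**COROLLARY 5.2.** *A Banach space $X$ is finite-dimensional if and only if it has the following property. Whenever $f\in C^\infty(X)$, $S=\{f\le0\}$, and $N_c(S,u)=\mathbb R_+f'(u)$ for all $u\in\mathrm{bd}(S)$, the inequality $f(x)\le0$ has a local error bound at every point of $\mathrm{bd}(S)$.*

*Proof.* In finite dimensions, the Clarke normal cone at a boundary point is nontrivial. Hence $f'\ne0$ on $\mathrm{bd}(S)$, which gives the error bound. In infinite dimensions, apply Theorem 3.2 and (2.1). ∎

*Remark 5.1.* At the origin, the function of Theorem 3.2 has the same derivatives of all orders as the zero function. Their solution sets also have the same contingent and Clarke tangent cones there, and the same Fréchet, Mordukhovich and Clarke normal cones. One system is calm and the other is not. Thus, for a nonquasianalytic class on an infinite-dimensional space, no criterion that uses only these pointbased data can characterize calmness.

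## REFERENCES

[1] D. Adams and L. Simon, *Rates of asymptotic convergence near isolated singularities of geometric extrema*, Indiana Univ. Math. J., 37 (1988), pp. 225–254.

[2] K. Bai, J. J. Ye, and J. Zhang, *Directional quasi-/pseudo-normality as sufficient conditions for metric subregularity*, SIAM J. Optim., 29 (2019), pp. 2625–2649.

[3] T. Bang, *The theory of metric spaces applied to infinitely differentiable functions*, Math. Scand., 1 (1953), pp. 137–152.

[4] E. Bierstone and P. D. Milman, *Resolution of singularities in Denjoy–Carleman classes*, Selecta Math., 10 (2004), pp. 1–28.

[5] J. M. Borwein and M. Fabian, *On convex functions having points of Gateaux differentiability which are not points of Fréchet differentiability*, Canad. J. Math., 45 (1993), pp. 1121–1134.

[6] J. Camacho, *Calmness modulus of parameterized convex constraint systems: Exact closed-form formulas via second-order admissibility*, preprint, arXiv:2611.06224, 2026.

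[7] M. J. Cánovas, M. A. López, J. Parra, and F. J. Toledo, *Calmness of the feasible set mapping for linear inequality systems*, Set-Valued Var. Anal., 22 (2014), pp. 375–389.

[8] R. Cibulka, A. L. Dontchev, and A. Y. Kruger, *Strong metric subregularity of mappings in variational analysis and optimization*, J. Math. Anal. Appl., 457 (2018), pp. 1247–1282.

[9] J. Diestel, *Sequences and Series in Banach Spaces*, Springer-Verlag, New York, 1984.

[10] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl., 47 (1974), pp. 324–353.

[11] P. M. N. Feehan, *On the Morse–Bott property of analytic functions on Banach spaces with Łojasiewicz exponent one half*, arXiv:1803.11319.

[12] H. Gfrerer, *First order and second order characterizations of metric subregularity and calmness of constraint set mappings*, SIAM J. Optim., 21 (2011), pp. 1439–1474.

[13] L. Hörmander, *The Analysis of Linear Partial Differential Operators* I, Springer-Verlag, Berlin, 1983.

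[14] L. Huang, Q. He, and Z. Wei, *BCQ and strong BCQ for nonconvex generalized equations with applications to metric subregularity*, arXiv:1502.06317.

[15] N. Q. Huy, N. H. Hung, N. V. Tuyen, and H. N. Tuan, *Error bounds for a class of cone-convex inclusion problems*, preprint, arXiv:2502.04716, 2025.

[16] T. Kato, *Perturbation theory for nullity, deficiency and other quantities of linear operators*, J. Analyse Math., 6 (1958), pp. 261–322.

[17] M. Li, K. Meng, and X. Yang, *On error bound moduli for locally Lipschitz and regular functions*, Math. Program., 171 (2018), pp. 463–487.

[18] W. Li, *Abadie's constraint qualification, metric regularity, and error bounds for differentiable convex inequalities*, SIAM J. Optim., 7 (1997), pp. 966–978.

[19] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces* I, Springer-Verlag, Berlin, 1977.

[20] S. A. Saxon and A. Wilansky, *The equivalence of some Banach space problems*, Colloq. Math., 37 (1977), pp. 217–226.

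[21] Z. Wei, M. Théra, and J.-C. Yao, *Metric subregularity of multifunctions and applications to characterizations of Asplund spaces*, preprint, arXiv:2509.11004, 2025.

[22] X. Y. Zheng and K. F. Ng, *Calmness for L-subsmooth multifunctions in Banach spaces*, SIAM J. Optim., 19 (2009), pp. 1648–1673.
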